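# Sequential Training Divides Data Heterogeneity: Near-Optimal Hybrid Split and Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid split and federated learning (HSFL) trains some devices sequentially and the others in parallel. It rests on the belief that sequential training counteracts data heterogeneity. We determine the size of this effect for strongly convex learning when the server holds a reference loss. Suppose that the local Hessians are within $\delta$ of the global one, the sample losses are convex and $L$-smooth, and each round has $S$ sequential slots with batch size $\xi$. We show that the optimal number of rounds is that of parallel training with $\delta$ replaced by $\min\{\delta,(\delta+L/\xi)/S\}$. The bounds match up to a factor $\log^{3/2}(2S)$ whenever this quantity is at least the strong convexity constant $\mu$. In particular, $K$ convex devices can be trained with $\tilde O(K+\sqrt{K\delta/\mu})$ device contacts. This improves the previous bound $\tilde O(K+K^{3/4}\sqrt{\delta/\mu})$, and the new exponent is optimal. The main tool is a mirror map that averages the reference loss along rays. It makes variance reduction work without any bound on how fast the Hessians change.

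## I. Introduction

Federated learning (FL) lets devices work in parallel from a common model [2]. Split learning (SL) visits them one at a time, so that each device benefits from its predecessors [3]. HSFL runs both modes in the same round [4]. The sequential part costs time, and the usual reason for paying this cost is that it copes better with heterogeneous data.

Guo et al. [1] study how to choose learning modes and batch sizes in HSFL. Their design is guided by an upper bound for one update rule. In that bound, heterogeneity is an additive term that the learning mode does not affect. The advantage that motivates HSFL is therefore left unquantified. We ask their three design questions about the best possible algorithm:

- **Q1:** How much heterogeneity can a chain of SL devices remove, and which devices must take part in it?
- **Q2:** When can a larger batch substitute for a longer chain?
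- **Q3:** Which chain length and batch size minimize the overall delay?

We measure heterogeneity by the standard Hessian dissimilarity $\delta$ [6]. Q1 then meets a gap in distributed optimization. The best known methods use a pass over $K$ devices to reduce $\delta$ effectively to $\delta/\sqrt K$ [9], [10]. For convex, individually similar losses, the known lower bound leaves room for $\delta/K$ [11]. We close this gap and obtain the following answers, up to logarithmic factors:

- **A1:** A chain of length $S$ divides the heterogeneity by $S$, and no algorithm does better. Devices that never enter the chain keep their full share of it.
- **A2:** For $\xi\le L/\delta$, only the product $S\xi$ matters. Beyond that batch size, only $S$ matters.
- **A3:** The optimal chain length, batch size and delay have closed forms.

Section II reviews related work, and Section III describes the model. Section IV states the main results, and Section V develops the algorithm. Section VI compares it with earlier methods, and Section VII concludes. The longer proofs are in the appendices.

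## II. Related Works

### A. Distributed Learning Frameworks

HSFL was introduced in [4] and optimized in [1]. Li and Lyu [5] give sharp bounds for sequential training with plain stochastic gradient steps. These results concern fixed update rules. We optimize over all rules that respect the order of computation, in the spirit of the graph oracle model [19].

### B. Learning Optimization Methods

Under Hessian similarity, parallel training needs $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds [6]. Preconditioning with a local or server-side loss [7], [23] attains this rate after acceleration [8].

With device sampling, Khaled and Jin [9] and Lin et al. [10] obtain $\tilde O(K+K^{3/4}\sqrt{\delta/\mu})$ contacts. These are the closest results to ours. They need only mean-square similarity, under which the exponent $3/4$ is optimal [10]. Recent work also treats capped participation [20] and SCAFFOLD [21] under similarity.

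For quadratic losses, a fixed preconditioner reduces the problem to accelerated variance reduction [12], [13]. For general losses the preconditioner varies with the model, and the natural framework is relative smoothness [16]. Dragomir, Even and Hendrikx [14] analyze variance reduction in that framework, with an extra gain factor that depends on the regularity of the reference function. Theorem 2 replaces this factor by a logarithm by changing the mirror map.

We also use the SVRG estimator [15], the small-loss argument of [17], and accelerated proximal iterations [18], [22]. The lower bound adapts the randomly rotated chain with flat regions from [11].

## III. Learning Workflow and Delay Model

### A. Learning Workflow

There are $K\ge2$ devices. The loss $f_k$ of device $k$ is the average of finitely many sample losses on $\mathbb R^d$. The goal is to find the minimizer $x^*$ of
$$F=\frac1K\sum_{k=1}^K f_k .$$
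As in [8], [10], [23], the server knows a reference loss $f_0$, for example from its own data. Computation at the server is free.

A round contains two kinds of slots.

1. **FL slots.** A device may use its whole dataset and all information from earlier rounds.
2. **SL slots.** Up to $S$ slots run in sequence, where $1\le S\le K$. Each may also use the results of the preceding SL slots. The server picks a device for each slot, and that device touches at most $\xi$ samples. We write $\xi=\infty$ for full batches.

A device may fill several SL slots, but see Remark 2. A set $\mathcal A$ of at most $K/2$ devices, possibly empty, is restricted to FL. The remaining devices form the set $\mathcal E$.

Within a slot, a device may adaptively query values and gradients of its permitted sample losses at arbitrary points. The number of queries may have any bound that is independent of $d$. Our algorithm needs one full gradient per FL slot and two mini-batch gradients per SL slot.

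### B. Learning Delay

Following the structure of the delay model in [1], a round is charged
$$T(S,\xi)=\max\{d_{\rm F},\;S(d_0+d_1\xi)\}.$$
Here $d_{\rm F}>0$ is the FL delay, $d_0>0$ is the fixed cost of an SL slot, and $d_1>0$ is its cost per sample. Cut layers and bandwidths enter only through these constants.

## IV. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

All losses are twice continuously differentiable, and all Hessian bounds hold on all of $\mathbb R^d$.

**Assumption 1.** Every sample loss has Hessian between $0$ and $LI$, and $\nabla^2F\succeq\mu I$ with $\mu>0$.

**Assumption 2.** There are known numbers $\delta_k$ with $\|\nabla^2f_k-\nabla^2F\|\le\delta_k$. Put
$$\delta=\frac1K\sum_{k=1}^K\delta_k>0,\qquad \delta_{\mathcal A}=\frac1K\sum_{k\in\mathcal A}\delta_k .$$
The reference loss is convex, and $\|\nabla^2f_0-\nabla^2F\|\le\delta$.

The local gradients and minimizers may differ arbitrarily. Let $R^*(\epsilon)$ be the least number of rounds in which a randomized algorithm guarantees
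$$\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$$
on all such instances, in every dimension. Define $\ell=\log_2(2S)$ and the *effective heterogeneity*
$$\delta_{\rm eff}=\min\Big\{\delta,\;\delta_{\mathcal A}+\frac{\delta+L/\xi}{S}\Big\}.\tag{1}$$

**Theorem 1.** *Let $0<\epsilon\le1/20$.*

*(a) For a universal constant $C$,*
$$R^*(\epsilon)\le C\,\ell\Big(1+\sqrt{\ell\,\delta_{\rm eff}/\mu}\Big)\ln\frac1\epsilon .$$

*(b) If $\delta_k=\delta\le L$ for all $k$ and $L\ge4\mu$, then*
$$R^*(\epsilon)\ge\frac1{700}\sqrt{\delta_{\rm eff}/\mu}\;\ln\frac1{10\epsilon}.$$

Part (a) is proved in Section V and Appendices A and B. Part (b) is proved in Appendix C.

**Remark 1.** For equal $\delta_k$, the theorem has three consequences for design.

- The number of SL devices does not determine the speed. If the same $K/2$ devices always stay in FL, the chain gives no gain in order. The full gain requires all but $O(K/S)$ devices to be eligible for SL.
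- The chain helps only when its total batch $S\xi$ exceeds $L/\delta$ in order.
- Increasing $\xi$ beyond $L/\delta$ changes $\delta_{\rm eff}$ by at most a factor of two.

A *contact* is an exchange of a constant number of vectors between the server and one device.

**Corollary 1.** *With $\mathcal A=\emptyset$ and full batches, accuracy $\epsilon$ is reached with*
$$O\Big(\big(K\log K+\sqrt{K\delta/\mu}\,\log^{3/2}K\big)\log\tfrac1\epsilon\Big)$$
*contacts, even if the server has no reference loss. Under the conditions of Theorem 1(b), at least $\frac1{700}\sqrt{K\delta/\mu}\,\ln\frac1{10\epsilon}-K$ contacts are necessary.*

*Proof.* Take $S=K$, so that $\delta_{\rm eff}=\delta/K$ and each round has $O(K)$ contacts. The device with the smallest $\delta_k$ can serve as the reference and solve the server's subproblems, at one extra contact per subproblem. Conversely, $N$ contacts fit in $\lceil N/K\rceil$ rounds. ∎

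### B. Problem Formulation

Take $\mathcal A=\emptyset$ and assume the conditions of Theorem 1(b). The overall delay is minimized by solving
$$\text{(P0)}\qquad\min_{S,\xi}\;T(S,\xi)\,R^*(\epsilon).$$
Define
$$\xi^\circ=\sqrt{\frac{Ld_0}{\delta d_1}},\qquad S^\circ=\frac{d_{\rm F}}{d_0+d_1\xi^\circ},\qquad W=\big(\sqrt{\delta d_0}+\sqrt{Ld_1}\big)^2 .$$

**Corollary 2.** *Suppose that $\xi^\circ\ge1$, $1\le S^\circ\le K$ and $\mu\le W/d_{\rm F}\le\delta$. Up to a factor $O(\log^{3/2}K)$, the value of (P0) is $\sqrt{d_{\rm F}W/\mu}\,\ln(1/\epsilon)$, and it is attained at $(\lceil S^\circ\rceil,\lceil\xi^\circ\rceil)$.*

*Proof.* By Cauchy–Schwarz, $(d_0+d_1\xi)(\delta+L/\xi)\ge W$, with equality at $\xi^\circ$. We have both $T^2\ge d_{\rm F}^2$ and $T^2\ge d_{\rm F}S(d_0+d_1\xi)$. Hence every design satisfies
$$T^2\delta_{\rm eff}\ge\min\{d_{\rm F}^2\delta,\;d_{\rm F}W\}=d_{\rm F}W.$$
The stated design has $T\le4d_{\rm F}$ and $\delta_{\rm eff}\le W/d_{\rm F}$. Apply Theorem 1. ∎

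## V. Algorithm Design

Write $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

The usual analysis of variance reduction bounds the squared gradient error by $O(L)B_F$. Replacing $L$ by $\delta$ in that bound is false. For example, the losses
$$f_\pm(x)=\tfrac12\big(\delta x_1/\sqrt M\pm\sqrt M x_2\big)^2$$
have dissimilarity $\delta$. Between $y=0$ and $x=(1,0)$, the gradient difference of either loss has squared error $\delta^2$, whereas $B_F(x,y)=\delta^2/(2M)$.

This error is harmless because it points in a direction of high curvature. For nonquadratic losses, however, that curvature may lie anywhere between $y$ and $x$. We therefore use a mirror map that sees the whole segment.

### A. Algorithm Sketch

The outer loop is the accelerated scheme of Monteiro and Svaiter [18], in a strongly convex form.

> **Algorithm 1: Outer loop with parameter $\lambda\ge\mu$**
>
> Start with $A=0$ and $x=z=0$. Repeat the following steps, and finally output $z$.
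>
> 1. Let $a>0$ solve $\lambda a^2=(1+\mu A)(A+a)$. Set $c=(Ax+az)/(A+a)$.
> 2. Find a random point $p$ such that, conditionally on the past,
> $$\mathbb E\|\nabla F(p)+\lambda(p-c)\|^2\le\lambda^2\,\mathbb E\|p-c\|^2.\tag{2}$$
> 3. Obtain $\nabla F(p)$ in one FL round, and update
> $$z\leftarrow\frac{(1+\mu A)z+a\mu p-a\nabla F(p)}{1+\mu(A+a)},\qquad x\leftarrow p,\qquad A\leftarrow A+a.$$

**Lemma 1.** *Algorithm 1 reaches accuracy $\epsilon$ in $O(\sqrt{\lambda/\mu}\,\ln(1/\epsilon))$ iterations.*

The proof is in Appendix B. It remains to achieve (2) in few rounds with a small $\lambda$.

### B. Variance Reduction with a Radial Mirror Map

Let $\nu$ be a random index with finitely many values, and let $P=\mathbb E P_\nu$ have minimizer $p^*$. Suppose that a known function $\phi$ and positive constants $\beta,\Delta,\lambda,\gamma$ satisfy, for every value of $\nu$,
$$\begin{gathered}0\preceq\nabla^2P_\nu\preceq\nabla^2\phi\preceq\beta\nabla^2P,\qquad\|\nabla^2P_\nu-\nabla^2P\|\le\Delta,\\ \nabla^2P\succeq\lambda I,\qquad\nabla^2\phi\succeq\gamma I.\end{gathered}\tag{3}$$
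Put $\tau=\lambda/(4\Delta+4\lambda)$ and $\Lambda=\ln(1/\tau)>1$. For an anchor $y$, define the *radial mirror map*
$$\psi_y(x)=B_\phi(x,y)+\int_\tau^{1-\tau}\frac{B_\phi\big(y+s(x-y),\,y\big)}{s^2(1-s)}\,ds.\tag{4}$$
It is strongly convex, so its gradient is a bijection of $\mathbb R^d$.

> **Algorithm 2: One epoch from anchor $y$**
>
> 1. Obtain $\nabla P(y)$. Set $x_0=y$, $\eta=1/500$ and $n=\lceil15000\,\beta\Lambda\rceil$.
> 2. For $t=0,\dots,n-1$, draw an independent copy $\nu_t$ of $\nu$, and form
> $$v_t=\tfrac9{10}\nabla P(y)+\nabla P_{\nu_t}(x_t)-\nabla P_{\nu_t}(y)+\zeta_t.$$
> Define $x_{t+1}$ by $\nabla\psi_y(x_{t+1})=\nabla\psi_y(x_t)-\eta v_t$.
> 3. Return $y^+$, drawn uniformly from $x_0,\dots,x_{n-1}$.

The term $\zeta_t$ is the mini-batch error. Conditionally on the steps before $t$, we require
$$\mathbb E\zeta_t=0,\qquad\mathbb E\|\zeta_t\|^2\le2\gamma B_P(x_t,y).\tag{5}$$
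Progress is measured by
$$\Psi(x)=\langle\nabla P(x),x-p^*\rangle\ge\lambda\|x-p^*\|^2 .$$

**Theorem 2.** *Under (3) and (5), Algorithm 2 satisfies $\mathbb E\Psi(y^+)\le\Psi(y)/4$.*

The proof is in Appendix A. For a sum of $K$ convex functions with relative condition number $\beta$, the theorem gives a gradient complexity of $O((K+\beta\Lambda)\log(1/\epsilon))$. Euclidean conditioning enters only through the logarithm $\Lambda$.

### C. Learning Mode Selection and Mini-Batching

Let $F_{\mathcal E}$ be the average of the losses in $\mathcal E$. The deviations $\nabla^2f_k-\nabla^2F$ sum to zero and $|\mathcal E|\ge K/2$, so
$$\|\nabla^2F_{\mathcal E}-\nabla^2F\|\le2\delta_{\mathcal A}.\tag{6}$$
Thus $\nabla^2f_k$ is within $\delta_k'=\delta_k+2\delta_{\mathcal A}$ of $\nabla^2F_{\mathcal E}$. The mean of $\delta_k'$ over $\mathcal E$ is at most $2(\delta-\delta_{\mathcal A})+2\delta_{\mathcal A}=2\delta$. Also, $\nabla^2f_0$ is within $\hat\delta=3\delta$ of $\nabla^2F_{\mathcal E}$.

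Call $k\in\mathcal E$ *atypical* if $\delta_k'>\hat\delta$, and *typical* otherwise. Typical devices exist by the bound on the mean. One step of Algorithm 2 selects at most two SL devices, as follows.

1. Draw a typical device $j$ uniformly.
2. Independently, draw each atypical device $k$ with probability $\delta_k'/(|\mathcal E|\hat\delta)$, as mutually exclusive outcomes, and set $\alpha=\hat\delta/\delta'_k$. With the remaining probability, set $\alpha=0$.
3. Put $f_\nu=\alpha f_k+(1-\alpha)f_j$.

Each atypical device has expected weight $1/|\mathcal E|$. The weights sum to one, so by symmetry the same holds for each typical device. Hence $f_\nu$ is convex and
$$\mathbb Ef_\nu=F_{\mathcal E},\qquad\|\nabla^2f_\nu-\nabla^2F_{\mathcal E}\|\le2\hat\delta .$$

Given the center $c$ from Algorithm 1, set
$$P_\nu(x)=f_\nu(x)+\langle\nabla F(c)-\nabla F_{\mathcal E}(c),x\rangle+\frac\lambda2\|x-c\|^2$$
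and
$$\gamma=\lambda+\frac L\xi,\qquad\phi=f_0+\frac{3\hat\delta+\gamma}2\|\cdot\|^2,\qquad\Delta=2\hat\delta,\qquad\beta=\frac{4\hat\delta+\gamma}\lambda.\tag{7}$$
Then (3) holds, because
$$\nabla^2P_\nu\preceq\nabla^2F_{\mathcal E}+(2\hat\delta+\lambda)I\preceq\nabla^2\phi\preceq\nabla^2F_{\mathcal E}+(4\hat\delta+\gamma)I\preceq\beta\nabla^2P.$$

Each selected device estimates its gradient difference by drawing $\xi$ samples with replacement and evaluating them at both $x_t$ and $y$. For $\xi=\infty$ it uses exact gradients. A convex $L$-smooth sample loss $l$ satisfies $\|\nabla l(x)-\nabla l(y)\|^2\le2LB_l(x,y)$. Therefore
$$\mathbb E\|\zeta_t\|^2\le(2L/\xi)B_{F_{\mathcal E}}(x_t,y),$$
which gives (5). An epoch takes one FL round and $\lceil2n/S\rceil$ rounds of SL slots.

### D. Completing the Proximal Step

We use the preconditioned step of [7], which costs one FL round:
$$\mathcal T(x)=\arg\min_z\Big\{\langle\nabla P(x),z\rangle+B_{f_0}(z,x)+\frac{\hat\delta+\lambda}2\|z-x\|^2\Big\}.$$

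**Lemma 2.** *Let $\lambda\ge4\delta_{\mathcal A}$, and let $N\ge0$ be the least integer with $4^N\ge40(\hat\delta/\lambda)^3$. Start from $y_0=\mathcal T(c)$, run $N$ epochs to obtain $y_N$, and return $p=\mathcal T(y_N)$. Then (2) holds.*

The proof is in Appendix B.

*Proof of Theorem 1(a).* Suppose first that $\delta_{\rm eff}<\delta$, and choose
$$\lambda=\max\Big\{\mu,\;4\delta_{\mathcal A},\;\frac{\ell(\delta+L/\xi)}S\Big\}\le\mu+4\ell\,\delta_{\rm eff}.$$
By (7), $\beta\le1+12S/\ell$ and $\Lambda\le\ln(4+24S)$. Since $\ell\le S$, we get $n=O(S)$. Each epoch therefore takes $O(1)$ rounds. Also $\hat\delta/\lambda\le3S$, so $N=O(\ell)$. One outer iteration takes $O(\ell)$ rounds, and Lemma 1 gives the claim.

If $\delta_{\rm eff}=\delta$, take $\lambda=\max\{\mu,\delta\}$ and use FL only, as in [8]. Let $p$ minimize
$$\langle\nabla F(c),\cdot\rangle+B_{f_0}(\cdot,c)+\frac\lambda2\|\cdot-c\|^2.$$
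Then $\nabla F(p)+\lambda(p-c)=\nabla(F-f_0)(p)-\nabla(F-f_0)(c)$. This vector has norm at most $\delta\|p-c\|$, so (2) holds and Lemma 1 applies. ∎

**Remark 2.** If the $\delta_k$ are equal, sampling is uniform on $\mathcal E$. If also $S\le\sqrt{|\mathcal E|}$, no device needs to appear twice in a round. The server closes the round when it draws a repeated device, and starts the next round with that device. Each round then fills all $S$ slots with probability at least $1/2$, so the expected number of rounds at most doubles.

## VI. Performance Comparison with Baselines

Table I lists worst-case contact counts for convex local losses with $\delta_k\le\delta$ and $\mu\le\delta$. Logarithmic factors are omitted.

**Table I. Device contacts to reach a given accuracy**

| Method | Contacts |
|---|---|
| Accelerated parallel training [8] | $K\sqrt{\delta/\mu}$ |
| Katyusha [12] | $K+\sqrt{KL/\mu}$ |
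| SVRS [10] | $K+\sqrt K\,\delta/\mu$ |
| Catalyzed SVRP [9], AccSVRS [10] | $K+K^{3/4}\sqrt{\delta/\mu}$ |
| **Corollary 1** | $K+\sqrt{K\delta/\mu}$ |

At $\delta/\mu=K$, the best bound independent of $L$ falls from $K^{5/4}$ to $K$. This is consistent with the lower bound in [10], because mean-square similarity allows every individual deviation to be about $\sqrt K$ times the similarity constant.

## VII. Conclusions

The value of sequential training in HSFL is described by the effective heterogeneity (1). It determines the round complexity up to a factor $\log^{3/2}(2S)$ when the $\delta_k$ are equal and $\delta_{\rm eff}\ge\mu$. It also yields rules for mode selection, batch size and chain length.

The results assume convex losses, full-batch FL slots and exact solution of the reference subproblems. The constants have not been optimized. It remains open whether the logarithmic gap can be removed, and whether chains much longer than $\sqrt K$ achieve the same rate without repeating a device.

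## Appendix A: Proof of Theorem 2

Translate coordinates so that $y=0$. Write
$$\psi=\psi_0,\qquad h_\nu=B_{P_\nu}(\cdot,0),\qquad h=B_P(\cdot,0),\qquad e_\nu=h_\nu-h.$$
The functions $h_\nu$ and $h$ are convex and nonnegative, and $\mathbb Eh_\nu=h$. With $\Gamma=P(0)-P(p^*)\ge0$, we have
$$\Psi(0)=\Gamma+h(p^*).\tag{8}$$

**Step 1: Size of the mirror map.** Convexity gives $B_\phi(sx,0)\le sB_\phi(x,0)$ for $s\in[0,1]$, and (3) gives $B_\phi(\cdot,0)\le\beta h$. Since $\int_\tau^{1-\tau}\frac{ds}{s(1-s)}\le2\Lambda$,
$$B_\psi(x,0)=\psi(x)\le3\beta\Lambda\,h(x).\tag{9}$$

**Step 2: The gradient error in the local norm.** Differentiating (4) twice gives
$$\nabla^2\psi(x)=\nabla^2\phi(x)+\int_\tau^{1-\tau}\frac{\nabla^2\phi(sx)}{1-s}\,ds.$$
Put $\|u\|_x^2=u^\top\nabla^2\psi(x)u$. We claim that, for all $x$ and $u$,
$$|\langle\nabla e_\nu(x),u\rangle|\le\big(\sqrt{h_\nu(x)}+2\sqrt{h(x)}\big)\|u\|_x.\tag{10}$$

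The inner product equals $\int_0^1u^\top(\nabla^2P_\nu-\nabla^2P)(sx)\,x\,ds$. The two end intervals of length $\tau$ contribute at most
$$2\tau\Delta\|x\|\|u\|\le\frac\lambda2\|x\|\|u\|\le\sqrt{h(x)}\,\|u\|_x,$$
because $h(x)\ge\lambda\|x\|^2/2$ and $\nabla^2\psi\succeq\lambda I$.

On the middle interval, put $H_s=\nabla^2P_\nu(sx)$. Since $H_s\succeq0$, Cauchy–Schwarz gives
$$\Big|\int_\tau^{1-\tau}u^\top H_sx\,ds\Big|^2\le\int_0^1(1-s)\,x^\top H_sx\,ds\cdot\int_\tau^{1-\tau}\frac{u^\top H_su}{1-s}\,ds .$$
The first factor is $h_\nu(x)$ by Taylor's formula. The second is at most $\|u\|_x^2$ by (3). The same argument applies to $P$, with $h$ in place of $h_\nu$. Adding the three contributions proves (10).

**Step 3: The error along a step.** For two points $x,x'$, define
$$\begin{aligned}D&=\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle,\\ E&=|e_\nu(x)-e_\nu(x')|,\\ M&=h_\nu(x)+h(x)+2h(x').\end{aligned}$$
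The convex function $h_\nu+h$ is at most $M$ at $x$. At $x'$ it equals $e_\nu(x')+2h(x')\le M+E$. Hence it is at most $M+E$ on the whole segment.

The right side of (10) is at most $\sqrt{5(h_\nu+h)}\,\|u\|_x$. Moreover, $D$ is the average of $\|x-x'\|_w^2$ over points $w$ of the segment. Integrating (10) therefore gives $E^2\le5D(M+E)$, and so
$$E\le5D+\sqrt{5DM}.\tag{11}$$

**Step 4: Total movement.** Let $D_t,E_t,M_t$ be these quantities for $(x,x',\nu)=(x_t,x_{t+1},\nu_t)$. Define
$$G(x)=\tfrac9{10}\langle\nabla P(0),x\rangle+h(x)=\tfrac9{10}\big(P(x)-P(0)\big)+\tfrac1{10}h(x).$$
The update rule gives $D_t/\eta=\langle v_t,x_t-x_{t+1}\rangle$. Expanding the right side,
$$\begin{aligned}D_t/\eta={}&G(x_t)-G(x_{t+1})+e_{\nu_t}(x_t)-e_{\nu_t}(x_{t+1})\\&+B_{P_{\nu_t}}(x_{t+1},x_t)+\langle\zeta_t,x_t-x_{t+1}\rangle.\end{aligned}$$
By (3), the Bregman term is at most $D_t$, and $\gamma\|x_t-x_{t+1}\|^2\le D_t$. By (11) and Young's inequality,
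$$E_t\le5D_t+\frac{D_t}{4\eta}+5\eta M_t,\qquad\langle\zeta_t,x_t-x_{t+1}\rangle\le\frac{D_t}{8\eta}+\frac{2\eta}\gamma\|\zeta_t\|^2.$$
Since $6\eta\le1/8$, it follows that
$$D_t/\eta\le2\big(G(x_t)-G(x_{t+1})\big)+10\eta M_t+\frac{4\eta}\gamma\|\zeta_t\|^2.$$

Put $H=\sum_{t<n}\mathbb Eh(x_t)$. The index $\nu_t$ is independent of $x_t$, so $\mathbb EM_t=2\mathbb Eh(x_t)+2\mathbb Eh(x_{t+1})$. Also, $G(x_0)=0$ and $-2G(x_n)\le2\Gamma-h(x_n)/5$. Summing over $t$ and using (5),
$$\frac1\eta\sum_{t<n}\mathbb ED_t\le2\Gamma+48\eta H+\big(20\eta-\tfrac15\big)\mathbb Eh(x_n)\le2\Gamma+\frac H{10}.\tag{12}$$

**Step 5: Contraction.** The three-point identity gives
$$\eta\langle v_t,x_t-p^*\rangle=B_\psi(p^*,x_t)-B_\psi(p^*,x_{t+1})+B_\psi(x_t,x_{t+1}),$$
and the last term is at most $D_t$. The conditional mean of $v_t$ is $\frac9{10}\nabla P(x_t)+\frac1{10}\nabla h(x_t)$. By convexity of $h$,
$$\mathbb E\langle v_t,x_t-p^*\rangle\ge\tfrac9{10}\mathbb E\Psi(x_t)+\tfrac1{10}\big(\mathbb Eh(x_t)-h(p^*)\big).$$
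Sum over $t$ and apply (9) and (12). The terms $H/10$ cancel, leaving
$$\frac9{10}\sum_{t<n}\mathbb E\Psi(x_t)\le\Big(\frac n{10}+1500\beta\Lambda\Big)h(p^*)+2\Gamma\le\frac n5\,\Psi(0).$$
The last step uses (8) and the choice of $n$. Thus $\mathbb E\Psi(y^+)\le\frac29\Psi(y)$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $g=\nabla F(p)$, $w=1+\mu A$ and $F^*=F(x^*)$. The new point $z^+$ minimizes the $(w+a\mu)$-strongly convex quadratic
$$Q(u)=a\langle g,u-p\rangle+\frac{a\mu}2\|u-p\|^2+\frac w2\|u-z\|^2.$$
Strong convexity of $F$ gives $Q(x^*)\le-a(F(p)-F^*)+\frac w2\|z-x^*\|^2$. Dropping the middle term of $Q$ and minimizing gives $Q(z^+)\ge a\langle g,z-p\rangle-a^2\|g\|^2/(2w)$. Hence
$$a(F(p)-F^*)+\frac{w+a\mu}2\|z^+-x^*\|^2\le\frac w2\|z-x^*\|^2+a\langle g,p-z\rangle+\frac{a^2}{2w}\|g\|^2.$$

Now $a(p-z)=(A+a)(p-c)+A(x-p)$, and $\langle g,x-p\rangle\le F(x)-F(p)$. Expanding (2) gives $\mathbb E\langle g,p-c\rangle\le-\mathbb E\|g\|^2/(2\lambda)$. Since $a^2/w=(A+a)/\lambda$, the terms in $\|g\|^2$ cancel. Therefore the expectation of
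$$A(F(x)-F^*)+\frac{1+\mu A}2\|z-x^*\|^2$$
does not increase, and $\mathbb E\|z-x^*\|^2\le\|x^*\|^2/(1+\mu A)$.

From $\lambda a^2\ge A+a$, each iteration raises $\sqrt A$ by at least $1/(2\sqrt\lambda)$. So $\mu A\ge1$ after $\lceil2\sqrt{\lambda/\mu}\rceil$ iterations. From $\lambda a^2\ge\mu A^2$, each further iteration multiplies $A$ by at least $1+\sqrt{\mu/\lambda}$. ∎

*Proof of Lemma 2.* The function $q=f_0+\frac{\hat\delta+\lambda}2\|\cdot\|^2-P$ is convex and $2\hat\delta$-smooth. The optimality condition for $z=\mathcal T(x)$ is $\nabla P(z)=\nabla q(x)-\nabla q(z)$. By the three-point identity,
$$\Psi(z)=B_q(p^*,x)-B_q(p^*,z)-B_q(z,x).$$
Smoothness gives $B_q(p^*,x)\le\hat\delta\|x-p^*\|^2$ and $B_q(z,x)\ge\|\nabla P(z)\|^2/(4\hat\delta)$. Thus
$$\Psi(z)+\frac{\|\nabla P(z)\|^2}{4\hat\delta}\le\hat\delta\|x-p^*\|^2.$$
Apply this at $x=c$ and at $x=y_N$, with Theorem 2 in between:
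$$\mathbb E\|\nabla P(p)\|^2\le\frac{4\hat\delta^2}\lambda\,\mathbb E\Psi(y_N)\le\frac{4\hat\delta^3}{4^N\lambda}\|c-p^*\|^2\le\frac{\lambda^2}{10}\|c-p^*\|^2.$$
Strong convexity gives $\lambda^2\|c-p^*\|^2\le2\lambda^2\|c-p\|^2+2\|\nabla P(p)\|^2$. Rearranging,
$$\mathbb E\|\nabla P(p)\|^2\le\frac{\lambda^2}4\mathbb E\|p-c\|^2.$$
Finally,
$$\nabla F(p)+\lambda(p-c)=\nabla P(p)+\big[\nabla(F-F_{\mathcal E})(p)-\nabla(F-F_{\mathcal E})(c)\big].$$
By (6), the bracket has norm at most $2\delta_{\mathcal A}\|p-c\|\le\frac\lambda2\|p-c\|$. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ now gives (2). ∎

## Appendix C: Proof of Theorem 1(b)

Fix an algorithm with $R$ rounds. We may assume $R\ge1$, since without queries an unknown linear term shared by all devices makes the target accuracy unattainable. We build a random instance and condition on the algorithm's random seed.

**Step 1: Links.** Put $J=24R$. Let $u_1,\dots,u_{2J}$ be a uniformly random orthonormal family in $\mathbb R^d$. In this appendix, write
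$$x_0=1,\qquad x_j=\langle u_j,x\rangle,\qquad\rho(x)=\sqrt{1+\|x\|^2}.$$
For a small $b>0$, let $\chi$ be a $C^2$ function that vanishes on $(-\infty,0]$, with $0\le\chi''\le1$ and $\chi''=1$ on $[b,\infty)$. Define *link* $j$ by
$$\chi_j(x)=\chi\big(x_{j-1}-x_j-b\rho(x)\big).$$

We have $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1/\rho$, and the value of $\chi'$ in link $j$ is at most $2\rho$. The gradients of $x_{j-1}-x_j$ have squared norm at most $2$, and they are orthogonal for indices of equal parity. Hence any sum of distinct links of one parity has Hessian between $-o(1)I$ and $(2+o(1))I$ as $b\to0$, uniformly in $x$ and $d$.

**Step 2: Assigning links to samples.** Form $2m$ disjoint groups of $qK$ devices each, and give every device $m'$ samples. For each link, independently choose a uniform sample index and a uniform group. Odd links choose among the first $m$ groups, and even links among the other $m$. The samples with the chosen index in the chosen group *own* the link.

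The loss of a sample is $\mu\|x\|^2$ plus $w$ times the sum of the links it owns. The reference loss is $f_0=\mu\|x\|^2$. Then
$$F(x)=\mu\|x\|^2+a\sum_{j=1}^{2J}\chi_j(x),\qquad a=qw/m'.$$
We use one of three parameter choices.

| Case | $m$ | Group size | $m'$ | $w$ | Lower bound on $a$ |
|---|---|---|---|---|---|
| 1 | $\min\{S,\lfloor K/2\rfloor\}$ | $\lfloor K/(2m)\rfloor$ | $1$ | $\delta/8$ | $\delta/(32S)$ |
| 2 | $1$ | $\lfloor\lvert\mathcal A\rvert/2\rfloor$, inside $\mathcal A$ | $1$ | $\delta/8$ | $\delta_{\mathcal A}/24$ |
| 3 | $1$ | $\lfloor K/2\rfloor$ | $S\xi$ | $\min\{L,\delta S\xi\}/8$ | $\min\{\delta,L/(S\xi)\}/24$ |

Case 2 is needed only if $|\mathcal A|\ge2$, since otherwise $\delta_{\mathcal A}\le\delta/S$. Case 3 is needed only for finite $\xi$. By (1), one of the cases gives
$$a\ge\delta_{\rm eff}/96.\tag{13}$$

In every case, $w\le L/8$ and $w/m'\le\delta/8$, and each device owns links of at most one parity. Since $2\mu\le L/2$, Step 1 shows that Assumptions 1 and 2 hold for small $b$. They continue to hold if links are deleted.

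**Step 3: Links are exposed in order.** Let *run $j$* be the execution on the instance that contains only links $1,\dots,j$. It depends only on the directions and owners of those links. Run $2J$ is the real execution.

Let $\mathcal G$ be the event that, for all $0\le j<i\le2J$, every query and the output of run $j$ satisfy $|x_i|\le b\rho(x)/2$. Given the first $j$ links, $u_i$ is uniform on a sphere in a subspace of dimension at least $d-2J$. By Markov's inequality, each condition fails with probability at most $4/(b^2(d-2J))$. The number of conditions is bounded independently of $d$, so $\Pr(\mathcal G)\ge11/12$ for large $d$.

Write $v'\prec v$ if slot $v$ may use the results of slot $v'$. Say that slot $v$ *exposes* link $j$ if, in run $j-1$, it queries an owner of that link at a point with $x_{j-1}-x_j>b\rho(x)$. At all other points, the value and gradient of the link vanish. By induction, runs $j-1$ and $j$ agree at $v$ unless some slot $v'\preceq v$ exposes link $j$.

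Suppose that $\mathcal G$ holds and $v$ exposes link $j\ge2$. The exposing query has $x_{j-1}>b\rho(x)/2$, so it is not a query of run $j-2$. Hence some $v'\preceq v$ exposes link $j-1$. Choose a minimal such $v'$. If $v'=v$, that slot has the same device in runs $j-2$ and $j-1$. This device would own links of both parities, which is impossible. Thus $v'\prec v$.

**Step 4: Many links are slow.** Place round $r$ on the time interval $[(r-1)S,rS]$. Its FL slots occupy the whole interval, and its SL slots occupy consecutive unit intervals. Let $t_j$ be the earliest finishing time of a slot that exposes link $j$. Set $t_0=0$, and set $t_j=\infty$ if there is no such slot. By Step 3, on $\mathcal G$ every slot exposing link $j$ starts at or after $t_{j-1}$.

Call link $j$ *slow* if, in run $j-1$, no SL slot finishing in $(t_{j-1},t_{j-1}+S/6]$ touches an owner of it. These slots and the samples they touch are determined by the earlier links. Given those links, the probability that link $j$ is not slow is:

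- at most $S/(6m)\le1/2$ in Case 1, because $m\ge S/3$;
- zero in Case 2;
- at most $S\xi/(6m')=1/6$ in Case 3.

The expected number of slow links among the first $J$ is therefore at least $J/2$. So with probability at least $1/3$, more than $J/4=6R$ of them are slow.

On $\mathcal G$, the times $t_j$ are nondecreasing, and a slow link has $t_j\ge t_{j-1}+S/6$. With probability at least $1/3-1/12=1/4$, it follows that $\mathcal G$ holds and $t_J>RS$. In that event, no link $j\ge J$ is exposed. The real run then equals run $J-1$, and its output satisfies
$$|\hat x_i|\le b\rho(\hat x)/2\qquad\text{for all }i\ge J.\tag{14}$$

**Step 5: The remaining error.** Let $\theta>0$ solve $\cosh\theta=1+\mu/a$, so that $\theta^2\le2\mu/a$. Define $x^\circ$ in the span of the $u_j$ by
$$x^\circ_j=\frac{\cosh\big(\theta(2J+\frac12-j)\big)}{\cosh\big(\theta(2J+\frac12)\big)}.$$
These coordinates decrease in $j$. They satisfy $2\mu x_j^\circ=a(x^\circ_{j-1}-2x^\circ_j+x^\circ_{j+1})$, with $x^\circ_0=1$ and $x^\circ_{2J+1}=x^\circ_{2J}$. These are the stationarity equations of
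$$\mu\|x\|^2+\frac a2\sum_{j=1}^{2J}(x_{j-1}-x_j)_+^2 .$$
Consequently $\|\nabla F(x^\circ)\|=O(b)$, and strong convexity gives $\|x^*-x^\circ\|=O(b)$, uniformly in $d$.

Since $x^\circ_{j+1}\ge e^{-\theta}x^\circ_j$, we have
$$\sum_{j=J+1}^{2J}(x_j^\circ)^2\ge\tfrac12e^{-2\theta J}\|x^\circ\|^2 .$$
Assume (14). If $\|\hat x\|\ge2\|x^*\|$, the squared error is at least $\|x^*\|^2$. Otherwise the coordinates in (14) are $O(b)$. In both cases,
$$\|\hat x-x^*\|^2\ge\big(\tfrac12-o(1)\big)e^{-2\theta J}\|x^*\|^2.$$

Choose first $b$ small and then $d$ large. The norm $\|x^*\|$ is the same for all realizations of the instance. Averaging also over the seed, some realization satisfies
$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac1{10}e^{-48\theta R}\|x^*\|^2.$$
Accuracy $\epsilon$ therefore requires $R\ge\ln(1/(10\epsilon))/(48\theta)$. By (13), $\theta\le\sqrt{192\mu/\delta_{\rm eff}}$. Since $48\sqrt{192}<700$, the claim follows. ∎

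## References

[1] K. Guo, X. Li, X. Wang, H. H. Yang, W. Feng, and T. Q. S. Quek, "Accelerating wireless distributed learning via hybrid split and federated learning optimization," arXiv:2511.19851, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, 2018.

[4] X. Liu, Y. Deng, and T. Mahmoodi, "Wireless distributed learning: A new hybrid split and federated learning approach," *IEEE Trans. Wireless Commun.*, 2023.

[5] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," *JMLR*, 2025.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

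[8] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to optimal distributed optimization under similarity," *NeurIPS*, 2022.

[9] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," *ICLR*, 2023.

[10] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," *NeurIPS*, 2023.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[12] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[13] Y. Liu, F. Feng, and W. Yin, "Acceleration of SVRG and Katyusha X by inexact preconditioning," *ICML*, 2019.

[14] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction," *ICML*, 2021.

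[15] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[16] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[17] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[18] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[20] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

[21] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

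[22] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[23] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," *ICML*, 2020.
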